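# Tight Logarithmic Last-iterate Privacy Loss for Noisy Primal-dual Splitting with a Smooth Strongly Convex Fidelity

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual splitting allows a private optimizer to treat a non-differentiable regularization (NDR) and a constraint by separate proximal steps. The recent NDR-HT method adds Gaussian noise to both variables after each step and releases only the last primal iterate, but it pays for all $K$ iterations by composition. We determine how far this accounting can be improved. Suppose that the fidelity is smooth and $\omega$-strongly convex, its gradient has sensitivity $\Delta$, the noise has variance $\delta^2$, and the step size is a sufficiently small constant $\eta$. Then the worst-case concentrated differential privacy parameter of the last iterate is $(1+o(1))\frac{\eta\Delta^2\ln K}{4\omega(1+\eta^2)\delta^2}$ as $K\to\infty$. Composition can therefore be improved exponentially, but the bounded loss known for strongly convex gradient descent is unattainable. The lower bound comes from elastic-net mean estimation over a polytope in $\mathbb R^4$, with the instance and the starting point depending on $K$. If the noise is added to the gradient instead, the worst-case loss is linear in $K$, already for elastic-net mean estimation over a square in $\mathbb R^2$.

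## 1 Introduction

Differentially private stochastic convex optimization (DP-SCO) with heavy-tailed gradients is usually solved by noisy iterations on an empirical model (Lowy & Razaviyayn, 2023; Asi et al., 2024). For a data set $\mathcal D=\{s_1,\dots,s_n\}$, we consider

$$\min_{x\in\mathcal X}\ \{F_{\mathcal D}(x)+g(x)\},\qquad F_{\mathcal D}(x):=\frac1n\sum_{i=1}^n f(x;s_i),\tag{1}$$

where the **fidelity** $F_{\mathcal D}$ is smooth and strongly convex, $g$ is a convex **non-differentiable regularization (NDR)**, and $\mathcal X\subseteq\mathbb R^d$ is convex and compact.

The NDR-HT paper [N] solves (1) without the proximity operator of $g+\iota_{\mathcal X}$, which may be hard to compute. It introduces a dual variable for the constraint, runs the splitting of Condat (2013) and Vũ (2013), and perturbs both variables after every step. Only the last primal iterate is released. Nevertheless, privacy is proved by composition, so the noise variance grows linearly with the iteration count $K$.

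For gradient descent on a smooth strongly convex function, composition is known to be wasteful. The update is a contraction, and the **last-iterate privacy loss** stays bounded as $K\to\infty$. The analysis in [N] asserts that the splitting operator is also a contraction, which would give the same conclusion. However, the fidelity supplies no curvature in the dual variable, and the assertion is false (Section 3.1). The dual variable can store information about the data for a long time and then pass it to the primal variable. We show that the resulting loss is logarithmic, and we find its leading constant (Table 1).

Table 1: Worst-case last-iterate privacy loss for a smooth strongly convex fidelity, in units of $\Delta^2/\delta^2$. The step size is constant, and implicit constants depend on the step size and the curvature parameters.

| Iteration | NDR and constraint split | Noise added to | Privacy loss | Source |
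|---|---|---|---|---|
| Projected gradient descent | No | Gradient | $\mathcal O(1)$ | Altschuler & Talwar (2022) |
| Splitting (4) | Yes | Both iterates | $\mathcal O(K)$ | Composition, as in [N] |
| **Splitting (4)** | Yes | Both iterates | $(1+o(1))\frac{\eta\ln K}{4\omega(1+\eta^2)}$ | **Theorems 1 and 2** |
| **Splitting (8)** | Yes | Gradient | $\Theta(K)$ | **Theorem 3** |

Our results assume bounded gradient sensitivity and a sufficiently small constant step size (Assumptions 1–3). The contributions are as follows.

**1.** We prove that the last iterate of the NDR-HT update has privacy loss $\mathcal O(\log K)$ for every NDR, domain and starting point. When $\Delta=1/n$ and the Lipschitz constant of $g$ is fixed, the loss is $\mathcal O(\Delta^2\delta^{-2}\log n)$ for all $K$.

**2.** For every large $K$, we construct a four-dimensional elastic-net instance and a starting point that match the upper bound, including its leading constant. The $\log n$ plateau is also necessary in the range of noise levels given in Corollary 1.

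**3.** We show that the position of the noise is decisive. With ordinary gradient perturbation, hiding the intermediate iterates gains at most a constant factor in the worst case, even for a strongly convex quadratic fidelity in the plane.

## 2 Preliminaries and Related Works

### 2.1 Preliminaries

We write $\mathcal D\sim\mathcal D'$ if two data sets differ in one record. The Euclidean norm is $\|\cdot\|$, the projection onto $\mathcal X$ is $\Pi_{\mathcal X}$, and $H_K:=\sum_{j=1}^K1/j$.

**Definition 1** ($\rho$-CDP, Bun & Steinke 2016). An algorithm $\mathcal A$ is $\rho$-CDP if its Rényi divergences satisfy $D_\alpha(\mathcal A(\mathcal D)\|\mathcal A(\mathcal D'))\le\alpha\rho$ for all $\alpha>1$ and all $\mathcal D\sim\mathcal D'$. We call the least such $\rho$ its *privacy loss*.

Letting $\alpha\downarrow1$ shows that the privacy loss is at least the Kullback–Leibler (KL) divergence between the outputs on any neighboring pair.

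**Assumption 1.** For every $\mathcal D$, the function $F_{\mathcal D}$ is $\omega$-strongly convex and $L$-smooth on $\mathbb R^d$. The NDR $g$ is convex and $L_g$-Lipschitz, and $\mathcal X$ is nonempty, convex and compact.

**Assumption 2.** For all $x$ and all $\mathcal D\sim\mathcal D'$, $\|\nabla F_{\mathcal D}(x)-\nabla F_{\mathcal D'}(x)\|\le\Delta$.

**Assumption 3.** The step size is a constant $\eta>0$ with $\eta(L+\omega)/2+\eta^2<1$.

Any $\eta\le1/(1+L)$ satisfies Assumption 3. Assumption 2 holds with $\Delta=2G/n$ if $f(\cdot;s)-\frac\omega2\|\cdot\|^2$ is $G$-Lipschitz for every $s$. For heavy-tailed data, such a bound must first be enforced by truncating the losses. We do not study the bias that truncation introduces.

The paper [N] controls sensitivity differently, by a data-dependent step size of order $1/n$. The proof of its Lemma 1 never uses that the two data sets are neighbors. Taken as stated, it bounds the divergence between the outputs on *any* two data sets, which precludes consistency at fixed $\rho$. We therefore keep the update and the noise of [N] and replace that step rule by Assumptions 2 and 3.

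Throughout, $C$, $c$, the terms $o(1)$ and the meaning of "large $K$" depend only on $\eta$ and $\omega$, unless another dependence is indicated.

### 2.2 Related Works

Feldman et al. (2018) introduce privacy amplification by iteration, in which a discrepancy between two runs is absorbed gradually by later noise. If a record is used in every step and the update is merely non-expansive, their bound is linear in $K$. For noisy gradient methods on smooth strongly convex losses, Chourasia et al. (2021), Ye & Shokri (2022), Altschuler & Talwar (2022) and Bok et al. (2024) obtain bounds independent of $K$. Altschuler & Talwar also treat convex losses on bounded domains, where the linear growth stops after order $n$ steps. Examples without amplification are known for specially built non-convex losses (Annamalai, 2024; Cebere et al., 2025). The fidelity in our Theorem 3 is instead an isotropic quadratic.

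For splitting methods, Cyffers et al. (2023) view private ADMM as a noisy fixed-point iteration, and their utility analysis assumes a contraction. Chan et al. (2023) prove amplification for gradient ADMM in a customized norm, with one user entering each iteration. These results do not give a sublinear bound for a record that enters every step of a non-contractive iteration.

The closest technique is due to Bravo et al. (2025). For maps with modulus of continuity $\sqrt{t^2+h}$ on a domain of diameter $D$, they optimize the shifts and obtain the Rényi bound

$$\frac{\alpha}{2\delta^2}\left(\frac{D^2}{K}+hH_K\right).$$

Our estimate (10) is this calculation. In their application to non-smooth gradient descent, $h$ does not decrease with $n$. We show that primal-dual splitting satisfies an inequality of the same form with $h$ proportional to $\Delta^2$. We also sharpen the shifts to get the exact constant, and prove that the harmonic term is present in the output distribution itself.

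## 3 Methodology

Define $\mathcal T_{\mathcal D}(x,u):=(x^+,u^+)$ by

$$x^+=\operatorname{prox}_{\eta g}\big(x-\eta(\nabla F_{\mathcal D}(x)+u)\big),\qquad u^+=w-\eta\,\Pi_{\mathcal X}(w/\eta),\quad w:=u+\eta(2x^+-x).\tag{2}$$

This is the operator $\mathcal T_C$ of [N]. Section 3.1 compares its action on neighboring data sets, and Section 3.2 turns the comparison into privacy bounds.

### 3.1 Non-private Setting

Contrary to Proposition 4 of [N], the operator $\mathcal T_{\mathcal D}$ need not be a contraction in any norm. Take $d=1$, $F_{\mathcal D}(x)=\omega x^2/2$, $g(x)=|x|$ and $\mathcal X=[-1,0]$. Then every $(0,u)$ with $u\in[0,1]$ is a fixed point. The proof in [N] fails at its Eq. (41), which treats $F_{\mathcal D}(x)$ as strongly convex in $(x,u)$.

A weaker property does hold. Set

$$q:=1-\eta\omega,\qquad \kappa:=q-\eta^2>0,\qquad h:=\frac{\eta\Delta^2}{2\omega},$$

and define the following variant of the usual primal-dual metric (He & Yuan, 2012):

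$$\|(a,b)\|_Q^2:=q\|a\|^2-2\eta\langle a,b\rangle+\|b\|^2=\kappa\|a\|^2+\|b-\eta a\|^2.$$

Its $2\times2$ coefficient matrix has determinant $\kappa$ and largest eigenvalue at most $1+\eta$. Hence $\frac{\kappa}{1+\eta}\|p\|^2\le\|p\|_Q^2\le2\|p\|^2$.

**Proposition 1.** *Under Assumptions 1–3, let $\mathcal D\sim\mathcal D'$, $p:=z-z'$ and $p^+=(a^+,b^+):=\mathcal T_{\mathcal D}(z)-\mathcal T_{\mathcal D'}(z')$. For every $\gamma\in[0,1)$,*

$$\|p^+\|_Q^2+2\gamma\eta\omega\|a^+\|^2\le\|p\|_Q^2+\frac{h}{1-\gamma}.\tag{3}$$

*If $\mathcal D=\mathcal D'$, then $\|p^+\|_Q^2+2\eta\omega\|a^+\|^2\le\|p\|_Q^2$.*

See Appendix A.1 for the proof. Changing a record thus adds $\mathcal O(\Delta^2)$ to the *squared* distance per step. Two runs separate at most like $\sqrt k$, whereas non-expansiveness alone would allow linear separation.

### 3.2 Private Setting

From a public starting point $\tilde z_0$, the private iteration is

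$$\tilde z_k=(\tilde x_k,\tilde u_k)=\mathcal T_{\mathcal D}(\tilde z_{k-1})+(\xi_k,\zeta_k),\qquad(\xi_k,\zeta_k)\sim\mathcal N(0,\delta^2I_{2d}),\tag{4}$$

with independent noise vectors. We write $(x_k,u_k):=\mathcal T_{\mathcal D}(\tilde z_{k-1})$ for the iterate before the noise is added.

**Theorem 1.** *Under Assumptions 1–3, the pair $\tilde z_K$, and hence the output $\tilde x_K$, is $\rho$-CDP for each of the following values of $\rho$:*

*(i) $\rho=\dfrac{(1+\eta)\,\eta\Delta^2}{4\kappa\omega\delta^2}\,H_K$, for every $K$;*

*(ii) $\rho=(1+o(1))\dfrac{\eta\Delta^2\ln K}{4\omega(1+\eta^2)\delta^2}$, as $K\to\infty$;*

*(iii) $\rho=C\dfrac{\Delta^2}{\delta^2}\ln\Big(2+\dfrac{L_g}{\Delta}\Big)$, for every $K$.*

See Appendix A.2 for the proof. When $\tau$ steps remain, the argument keeps the two runs at squared distance about $h\tau$. This costs about $h/\tau$ in the current step, and these costs form a harmonic sum.

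The smaller noise makes long runs affordable. The next proposition illustrates this for a randomly stopped run.

**Proposition 2.** *Under Assumptions 1–3, let $\hat x$ solve (1). Then $\mathcal T_{\mathcal D}$ has a fixed point $\hat z=(\hat x,\hat u)$. Choose $\delta^2$ from Theorem 1(i) for a target $\rho$, and let $J$ be independent and uniform on $\{1,\dots,K\}$. Then $\tilde x_J$ is $\rho$-CDP and*

$$\mathbb E\|\tilde x_J-\hat x\|^2\le\frac{\|\tilde z_0-\hat z\|_Q^2}{2\eta\omega K}+\frac{d\Delta^2H_K}{\kappa\omega^2\rho}.$$

See Appendix A.3 for the proof. Take $\Delta=\mathcal O(1/n)$, $K=n^2$, and fixed $\rho$ and $\|\tilde z_0-\hat z\|_Q$. The distance is then $\mathcal O(\sqrt{d\log n}/n)$. This is the order sought in Proposition 6 of [N], obtained here with polynomially many iterations. Under composition, $K$ would replace $H_K$, and the same bound would give only order $n^{-1/2}$ in $n$.

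## 4 Examples

Both examples are **elastic-net mean estimation** problems:

$$f(x;s)=\frac\omega2\|x\|^2-\langle s,x\rangle,\qquad g(x)=\lambda\|x\|_1,\qquad s\in\{s^\circ,\ s^\circ+n\Delta e_1\}.\tag{5}$$

They satisfy Assumption 2 and have $L=\omega$, so Assumption 3 reads $\eta\omega+\eta^2<1$. The set $\mathcal D$ contains $n$ copies of $s^\circ$, and $\mathcal D'$ has one copy replaced. The sample mean is $s^\circ+ve_1$, with $v=0$ for $\mathcal D$ and $v=\Delta$ for $\mathcal D'$.

### 4.1 Noise on the Iterates

We make one dual coordinate accumulate the data through a weak coupling $\theta_t$, which grows as the last step approaches. Set $T:=K-2$, $N:=\lceil\ln K\rceil$, and

$$\theta_t^2:=\frac{\omega}{2\eta(N+T-t)}\quad(0\le t\le T),\qquad\theta_{K-1}^2:=\frac12,\qquad m_t:=\Big(\theta_t,\sqrt{1-\theta_t^2}\Big),$$

with $\theta_t>0$. Starting from $r_0=y_0=0$, consider the linear system

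$$\begin{aligned}r_t&=qr_{t-1}-\eta\theta_{t-1}y_{t-1}+\eta v+\nu_t,&&1\le t\le K,\\ y_t&=\langle m_t,m_{t-1}\rangle y_{t-1}+\eta\theta_t(2r_t-r_{t-1})+\chi_t,&&1\le t\le K-1.\end{aligned}\tag{6}$$

Here $\nu_t:=q\xi^{(1)}_{t-1}-\eta\zeta^{(1)}_{t-1}$ and $\chi_t:=\langle m_t,\zeta^{(1:2)}_{t-1}-\eta\xi^{(1:2)}_{t-1}\rangle$. Superscripts select coordinates, and $\xi_0=\zeta_0=0$.

**Proposition 3.** *Let $\eta\omega+\eta^2<1$. The variable $W:=r_K+\xi_K^{(1)}$ is Gaussian with a variance independent of $v$, and*

$$\frac{(\mathbb E_{v=\Delta}W-\mathbb E_{v=0}W)^2}{\operatorname{Var}W}=(1+o(1))\frac{\eta\Delta^2\ln K}{2\omega(1+\eta^2)\delta^2}.\tag{7}$$

*For large $K$, every $r_t$ and $y_t$ has absolute mean at most $K\Delta$ and standard deviation at most $K\delta$.*

See Appendix A.4 for the proof. The schedule is chosen so that $\theta_ty_t$ is approximately a sum of independent observations of $v$, the $t$-th of which has signal-to-noise ratio proportional to $\theta_t^2$.

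System (6) varies with time, while iteration (4) does not. We realize it with two further dual coordinates that act as a clock. At step $t$, they steer the projection to an edge of a polytope that is orthogonal to $m_t$.

**Theorem 2.** *Let $\eta\omega+\eta^2<1$, let $K$ be large, and suppose that $K^{-1}\le\Delta/\delta\le K^{1/4}$ and $\lambda\ge CK^7(\delta+\Delta)$. There are an instance (5) in $\mathbb R^4$, a polytope $\mathcal X$ with at most $2K$ vertices, and a starting point $\tilde z_0$ for which iteration (4) satisfies*

$$\mathrm{KL}\big(\tilde x_K(\mathcal D')\,\|\,\tilde x_K(\mathcal D)\big)\ge(1-o(1))\frac{\eta\Delta^2\ln K}{4\omega(1+\eta^2)\delta^2}.$$

*The polytope and the starting point lie within distance $CK^7(\delta+\Delta)$ of the origin.*

See Appendix A.5 for the proof. The primal starting point lies outside $\mathcal X$, as Algorithm 1 of [N] permits.

**Corollary 1.** *Fix $\eta,\omega,L$ satisfying Assumption 3, and consider iteration (4).*

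*(i) For fixed $\Delta$ and $\delta$, the supremum of the privacy loss of $\tilde x_K$ over all starting points and all instances satisfying Assumptions 1 and 2 is $(1+o(1))\frac{\eta\Delta^2\ln K}{4\omega(1+\eta^2)\delta^2}$.*

*(ii) Let $n$ be large, $\Delta=1/n$ and $n^{-1}\le\delta\le n^{-8/9}$. The supremum over all $K$, all starting points and all such instances with $L_g\le2$ is $\Theta\big(\ln n/(n^2\delta^2)\big)$.*

*Proof.* Part (i) combines Theorems 1(ii) and 2. For (ii), the upper bound is Theorem 1(iii). For the lower bound, apply Theorem 2 with $\lambda=1$ and $K=\lceil n^{1/9}\rceil$. Then $K^{-1}\le\Delta/\delta\le1$ and $K^7(\delta+\Delta)\to0$. Moreover, $\|\cdot\|_1$ is $2$-Lipschitz on $\mathbb R^4$. $\square$

### 4.2 Noise on the Gradient

The customary way to privatize (2) is to perturb only the gradient and treat both proximal steps as post-processing:

$$\begin{aligned}x_k&=\operatorname{prox}_{\eta g}\big(x_{k-1}-\eta(\nabla F_{\mathcal D}(x_{k-1})+u_{k-1})+\xi_k\big),\\ u_k&=w_k-\eta\,\Pi_{\mathcal X}(w_k/\eta),\qquad w_k:=u_{k-1}+\eta(2x_k-x_{k-1}),\end{aligned}\tag{8}$$

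with independent $\xi_k\sim\mathcal N(0,\delta^2I_d)$. By composition, the whole trajectory is $\frac{K\eta^2\Delta^2}{2\delta^2}$-CDP. This order cannot be improved for the last iterate.

**Theorem 3.** *Let $\eta\omega+\eta^2<1$, let $K$ be large, and suppose that $K^{-1}\le\Delta/\delta\le K^{1/4}$ and $\lambda\ge CK^3(\delta+\Delta)$. There are an instance (5) in $\mathbb R^2$ and a square $\mathcal X$ for which iteration (8), started at $x_0=u_0=0$, satisfies*

$$\mathrm{KL}\big(x_K(\mathcal D')\,\|\,x_K(\mathcal D)\big)\ge cK\Delta^2/\delta^2.$$

See Appendix A.6 for the proof. Soft-thresholding holds one primal coordinate at zero and erases its noise. Meanwhile, the dual variable accumulates the data with little noise of its own. At step $K$ the coordinate becomes active and reveals the sum.

## 5 Conclusions and Future Works

Under Assumptions 1–3, the worst-case last-iterate privacy loss of the NDR-HT update grows like $\ln K$, with the constant given in Corollary 1. Strong convexity of the fidelity thus improves composition exponentially, but it does not make the loss bounded. With gradient perturbation, the loss of the same splitting is linear in $K$.

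Our examples depend on $K$ and release an iterate before the dual variable has converged. We do not know whether the logarithm persists in the stationary distribution of (4), or under a uniformly random stopping time. Extensions to subsampled gradients also remain open.

## References

[N] *Non-differentiable Regularization for Heavy-tailed Differentially Private Stochastic Convex Optimization.* Manuscript.

J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS, 2022.

M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. AISec, 2024.

H. Asi, D. Liu and K. Tian. Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. NeurIPS, 2024.

J. Bok, W. Su and J. Altschuler. Shifted interpolation for differential privacy. ICML, 2024.

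M. Bravo, J. P. Flores-Mella and C. Guzmán. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134, 2025.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

T. Cebere, A. Bellet and N. Papernot. Tighter privacy auditing of DP-SGD in the hidden state threat model. ICLR, 2025.

T-H. H. Chan, H. Xie and M. Zhao. Privacy amplification by iteration for ADMM with (strongly) convex objective functions. arXiv:2312.08685, 2023.

R. Chourasia, J. Ye and R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. NeurIPS, 2021.

L. Condat. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. J. Optim. Theory Appl., 2013.

E. Cyffers, A. Bellet and D. Basu. From noisy fixed-point iterations to private ADMM for centralized and federated learning. ICML, 2023.

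V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. FOCS, 2018.

B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective. SIAM J. Imaging Sci., 2012.

A. Lowy and M. Razaviyayn. Private stochastic optimization with large worst-case Lipschitz parameter. ALT, 2023.

B. C. Vũ. A splitting algorithm for dual monotone inclusions involving cocoercive operators. Adv. Comput. Math., 2013.

J. Ye and R. Shokri. Differentially private learning needs hidden state (or much faster convergence). NeurIPS, 2022.

## A Appendix

### A.1 Proof of Proposition 1

Write $z=(x,u)$, $z'=(x',u')$ and $p=(a,b)$. The function $\phi:=F_{\mathcal D}-\frac\omega2\|\cdot\|^2$ is convex and $(L-\omega)$-smooth. Decompose

$$\nabla F_{\mathcal D}(x)-\nabla F_{\mathcal D'}(x')=\omega a+j+e,\qquad j:=\nabla\phi(x)-\nabla\phi(x'),\qquad\|e\|\le\Delta.$$

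By (2), $(x-x^+)/\eta-\nabla F_{\mathcal D}(x)-u\in\partial g(x^+)$. Also, $u^+$ is normal to $\mathcal X$ at $\Pi_{\mathcal X}(w/\eta)=(u-u^+)/\eta+2x^+-x$. Monotonicity of $\partial g$ and of the normal cone gives

$$\langle qa-a^+-\eta b-\eta(j+e),a^+\rangle\ge0,\qquad\langle b-b^++\eta(2a^+-a),b^+\rangle\ge0.$$

The sum of these inequalities is

$$\langle p-p^+,p^+\rangle_Q\ge\eta\omega\|a^+\|^2+\eta\langle j+e,a^+\rangle.$$

If $L>\omega$, cocoercivity gives $\langle j,a\rangle\ge\|j\|^2/(L-\omega)$, and hence $\langle j,a^+\rangle\ge-\frac{L-\omega}4\|a^+-a\|^2$. If $L=\omega$, the last inequality holds because $j=0$. Assumption 3 implies

$$\|p-p^+\|_Q^2\ge\kappa\|a^+-a\|^2\ge\tfrac{\eta(L-\omega)}2\|a^+-a\|^2.$$

Since $2\langle p-p^+,p^+\rangle_Q=\|p\|_Q^2-\|p^+\|_Q^2-\|p-p^+\|_Q^2$, we obtain

$$\|p^+\|_Q^2\le\|p\|_Q^2-2\eta\omega\|a^+\|^2+2\eta\|e\|\|a^+\|.$$

If $\mathcal D=\mathcal D'$, then $e=0$. In general, $2\eta\Delta t-2(1-\gamma)\eta\omega t^2\le h/(1-\gamma)$ for every real $t$, which proves (3). $\square$

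### A.2 Proof of Theorem 1

We use the shift argument of Feldman et al. (2018) in the following form. Let $\tilde z_k$ be the run on $\mathcal D$. Using the same noise, define

$$z'_0:=\tilde z_0,\qquad z'_k:=\mathcal T_{\mathcal D'}(z'_{k-1})+\sigma_k+(\xi_k,\zeta_k),$$

where the shift $\sigma_k$ is a function of the noise before step $k$.

**Lemma 1.** *Suppose that $z'_K=\tilde z_K$ always, and that $\|\sigma_k\|\le\beta_k$ for deterministic numbers $\beta_k$. Then*

$$D_\alpha\big(\tilde z_K(\mathcal D)\,\|\,\tilde z_K(\mathcal D')\big)\le\frac{\alpha}{2\delta^2}\sum_k\beta_k^2.\tag{9}$$

*Proof.* Put $\psi_k:=\sigma_k+(\xi_k,\zeta_k)$. The vectors $\psi_1,\dots,\psi_{k-1}$ determine the earlier noise. Conditionally on them, $\psi_k\sim\mathcal N(\sigma_k,\delta^2I)$, whose divergence from $\mathcal N(0,\delta^2I)$ is at most $\alpha\beta_k^2/(2\delta^2)$. By adaptive composition (Bun & Steinke, 2016), the right side of (9) bounds the divergence between $(\psi_k)_k$ and the unshifted noise sequence. Running (4) on $\mathcal D'$ maps these two sequences to $\tilde z_K(\mathcal D)$ and $\tilde z_K(\mathcal D')$, respectively. Data processing completes the proof. $\square$

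Write $p_k:=\tilde z_k-z'_k$ and $p_k^-:=\mathcal T_{\mathcal D}(\tilde z_{k-1})-\mathcal T_{\mathcal D'}(z'_{k-1})$, so that $p_k=p_k^--\sigma_k$. At step $k$, let $\tau:=K-k+1$.

**Proof of (i).** Fix $J\le K$. Use no shift in the first $K-J$ steps, and suppose that $\|p_{K-J}\|_Q^2\le V$ always. In the remaining steps take $\sigma_k=p_k^-/\tau$, so that $p_K=0$. By (3) with $\gamma=0$, we have $\|p_{k+1}^-\|_Q^2\le(1-1/\tau)^2\|p_k^-\|_Q^2+h$. Induction gives

$$\|p_k^-\|_Q^2\le\tau^2\Big(\frac V{J^2}+h\sum_{j=\tau}^J\frac1{j^2}\Big).$$

Dividing by $\tau^2$ and summing over $\tau=1,\dots,J$, we may choose the $\beta_k$ so that

$$\sum_k\beta_k^2\le\frac{1+\eta}{\kappa}\Big(\frac VJ+hH_J\Big).\tag{10}$$

Taking $J=K$ and $V=0$ in Lemma 1 proves (i).

**Proof of (ii).** Fix $\gamma\in(0,1/3)$. For $p=(a,b)$, put

$$U:=b-\eta a,\qquad\mathsf N(p)^2:=(\kappa+2\gamma\eta\omega)\|a\|^2+\|U\|^2,\qquad\sigma(p):=\frac{(-\eta U,\,U)}{\tau(1+\eta^2)}.$$

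Then $\|\sigma(p)\|^2\le\mathsf N(p)^2/(\tau^2(1+\eta^2))$. Subtracting $\sigma(p)$ replaces $U$ by $(1-1/\tau)U$ and moves $a$ by at most $\|U\|/\tau$. By Young's inequality and $\kappa<1$,

$$\|p-\sigma(p)\|_Q^2\le(\kappa+\gamma\eta\omega)\|a\|^2+\Big[\Big(1-\frac1\tau\Big)^2+\frac{1+(\gamma\eta\omega)^{-1}}{\tau^2}\Big]\|U\|^2.$$

Comparing the coefficients for large $\tau$, we find an integer $\tau_0\ge1/\gamma$, depending only on $\gamma,\eta,\omega$, such that

$$\|p-\sigma(p)\|_Q\le\Big(1-\frac{1-\gamma}{\tau}\Big)\mathsf N(p)\qquad\text{for }\tau\ge\tau_0.$$

Use $\sigma_k=\sigma(p_k^-)$ while $\tau\ge\tau_0$, and set $A:=h/((1-\gamma)(1-3\gamma))$. We claim that $\mathsf N(p_k^-)^2\le A\tau$ for $\tau\ge\tau_0-1$. This holds at $k=1$ by (3). If it holds at a step with $\tau\ge\tau_0$, then (3) gives

$$\mathsf N(p_{k+1}^-)^2\le\Big(1-\frac{1-\gamma}\tau\Big)^2A\tau+\frac h{1-\gamma}\le A\tau-(2-3\gamma)A+(1-3\gamma)A=A(\tau-1).$$

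Hence these steps contribute at most $AH_K/(1+\eta^2)$ to $\sum_k\beta_k^2$.

In the last $\tau_0-1$ steps take $\sigma_k=p_k^-$, so that $p_K=0$. The first of these shifts has squared $Q$-norm at most $A\tau_0$, and each later one at most $h$. They contribute at most $C_\gamma h$, where $C_\gamma$ does not depend on $K$. Apply Lemma 1, let $K\to\infty$, and then let $\gamma\to0$. This proves (ii).

**Proof of (iii).** We first bound $V_k:=\|p_k\|_Q^2$ when no shift is used. Write $p_k=(a_k,b_k)$. Subgradients of $g$ have norm at most $L_g$. Also, $I-\eta\nabla F_{\mathcal D}$ is non-expansive because $\eta L<2$. Subtracting the two primal updates therefore gives

$$\|b_k\|\le(\|a_k\|+\|a_{k+1}\|)/\eta+2L_g+\Delta.$$

It follows that $V_k\le C_1\big(\|a_k\|^2+\|a_{k+1}\|^2+(L_g+\Delta)^2\big)$ for a constant $C_1$. Two applications of (3) with $\gamma=1/2$ give

$$V_{k+1}\le V_{k-1}+4h-\eta\omega\big(\|a_k\|^2+\|a_{k+1}\|^2\big).$$

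Put $V^*:=C_1\big((L_g+\Delta)^2+4h/(\eta\omega)\big)$. If $V_k>V^*$, then $V_{k+1}\le V_{k-1}$. Otherwise $V_{k+1}\le V^*+h$. Since $V_0=0$ and $V_1\le h$, induction shows that $V_k\le V^*+h\le C(L_g+\Delta)^2$ for all $k$.

Let $J:=\lceil(1+L_g/\Delta)^2\rceil$. For $K\ge J$, (10) gives $\sum_k\beta_k^2\le C\Delta^2H_J$. For $K<J$, part (i) gives the same bound. Lemma 1 now proves (iii). $\square$

### A.3 Proof of Proposition 2

Since $g$ is finite, optimality of $\hat x$ gives a vector $\hat u$ normal to $\mathcal X$ at $\hat x$ with $-\nabla F_{\mathcal D}(\hat x)-\hat u\in\partial g(\hat x)$. By (2), $(\hat x,\hat u)$ is a fixed point.

Each $\tilde x_k$ with $k\le K$ is $\rho$-CDP by Theorem 1(i). Since $J$ is independent of the data, so is $\tilde x_J$.

The noise is centered and has expected squared $Q$-norm at most $2d\delta^2$. Proposition 1 with $\mathcal D=\mathcal D'$ gives

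$$\mathbb E\|\tilde z_k-\hat z\|_Q^2+2\eta\omega\,\mathbb E\|x_k-\hat x\|^2\le\mathbb E\|\tilde z_{k-1}-\hat z\|_Q^2+2d\delta^2.$$

Sum over $k$ and add the variance $d\delta^2$ of $\tilde x_k-x_k$ to get

$$\mathbb E\|\tilde x_J-\hat x\|^2\le\frac{\|\tilde z_0-\hat z\|_Q^2}{2\eta\omega K}+\frac{1+\eta\omega}{\eta\omega}\,d\delta^2.$$

Substituting $\delta^2$ and using $(1+\eta)(1+\eta\omega)\le4$ completes the proof. $\square$

### A.4 Proof of Proposition 3

By linearity, every variable in (6) is $v$ times a deterministic number plus $\delta$ times a centered Gaussian variable. We treat these two components together. In the *mean case*, $v=1$ and there is no noise. In the *noise case*, $v=0$ and $\delta=1$. Let $|\!|\!|\cdot|\!|\!|$ denote the $L^2$ norm. In both cases $|\!|\!|\eta v+\nu_t|\!|\!|\le2$.

Put $\varepsilon:=\theta_T$, which tends to zero. Below, $O(\theta_t^j)$ denotes a deterministic coefficient of absolute value at most $C\theta_t^j$. For $1\le t\le T$, the definition of $\theta_t$ gives

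$$\frac{\theta_t}{\theta_{t-1}}=1+\frac\eta\omega\theta_t^2+O(\theta_t^4),\qquad\langle m_t,m_{t-1}\rangle=1+O(\theta_t^6),\qquad\sum_{t\le T}\theta_t^4\le C\varepsilon^2.$$

**An approximate sum.** Define $M_t:=\theta_t(y_t-\eta\theta_tr_t)$. In these variables, (6) becomes

$$r_t=(q-\eta^2\theta_{t-1}^2)r_{t-1}-\eta M_{t-1}+\eta v+\nu_t,\tag{11}$$

$$M_t=\Big(1+\frac\eta\omega\theta_t^2+O(\theta_t^4)\Big)M_{t-1}+\eta\theta_t^2r_t+O(\theta_t^4)r_{t-1}+\theta_t\chi_t.\tag{12}$$

Since $r_t-qr_{t-1}=\eta\omega r_t+q(r_t-r_{t-1})$, equation (11) yields

$$\eta\theta_t^2r_t=\frac{\theta_t^2}{\omega}\big(\eta v+\nu_t-\eta M_{t-1}\big)-\frac q\omega\big(\theta_t^2r_t-\theta_{t-1}^2r_{t-1}\big)+O(\theta_t^4)r_{t-1}.$$

When this is substituted into (12), the terms $\frac\eta\omega\theta_t^2M_{t-1}$ cancel. Summing over $t$ gives

$$M_t=Y_t+\frac1\omega\sum_{j\le t}\theta_j^2\nu_j-\frac q\omega\theta_t^2r_t+\sum_{j\le t}\big(O(\theta_j^4)r_{j-1}+O(\theta_j^4)M_{j-1}\big),\tag{13}$$

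where

$$Y_t:=\frac{\eta v}{\omega}\sum_{j=1}^t\theta_j^2+\sum_{j=1}^t\theta_j\chi_j.$$

**The error terms.** Let $M^*$, $r^*$ and $Y^*$ be the largest $L^2$ norms of $M_t$, $r_t$ and $Y_t$ over $t\le T$. In both cases $Y^*=|\!|\!|Y_T|\!|\!|$. Since $0\le q-\eta^2\theta_{t-1}^2\le q$, equation (11) gives $r^*\le(\eta M^*+2)/(\eta\omega)$. The $\nu_j$ are independent and centered, so $|\!|\!|\sum_{j\le t}\theta_j^2\nu_j|\!|\!|\le C\varepsilon$. Thus (13) implies

$$|\!|\!|M_t-Y_t|\!|\!|\le C\varepsilon(M^*+1).$$

For large $K$, we conclude that

$$M^*+r^*\le C(Y^*+1),\qquad|\!|\!|M_T-Y_T|\!|\!|\le C\varepsilon(Y^*+1).\tag{14}$$

**The last two steps.** We have $y_T=M_T/\varepsilon+\eta\varepsilon r_T$. By (6) and (14), $|\!|\!|r_{K-1}|\!|\!|\le C(Y^*+1)$. Put $\varrho:=\langle m_{K-1},m_T\rangle\in[1/\sqrt2,1]$. Equations (6) for $y_{K-1}$ and $r_K$ show that $W$ differs from $-\eta\varrho M_T/(\sqrt2\varepsilon)$ by at most $C(Y^*+1)$ in $L^2$. Therefore

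$$\Big|\!\Big|\!\Big|\frac{\sqrt2\,\varepsilon}{\eta\varrho}W+Y_T\Big|\!\Big|\!\Big|\le C\varepsilon(Y^*+1).\tag{15}$$

Let $\Theta:=\sum_{t=1}^T\theta_t^2=(1+o(1))\frac{\omega}{2\eta}\ln K$. In the mean case, $Y^*=\eta\Theta/\omega$. In the noise case, the $\chi_t$ with $t\ge2$ are independent with variance $1+\eta^2$, so $(Y^*)^2=(1+o(1))(1+\eta^2)\Theta$. In both cases $Y^*\to\infty$, and the relative error in (15) tends to zero. The ratio in (7) is thus

$$(1+o(1))\frac{\eta^2\Theta\Delta^2}{\omega^2(1+\eta^2)\delta^2},$$

as claimed.

Finally, $Y^*\le C\ln K$ and $\theta_t\ge c/\sqrt K$. By (14) and (6), all $r_t$ and $y_t$ have $L^2$ norm at most $C\sqrt K\ln K\le K$ in both cases. This proves the last assertion. $\square$

### A.5 Proof of Theorem 2

**Lemma 2.** *Let $K$ be large and $0\le\mu\le K/4$. Suppose that $P$ and $P'$ are within total variation distance $\epsilon_K:=20Ke^{-K^2/2}$ of $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$, respectively. Then $\mathrm{KL}(P\|P')\ge\mu^2/2-e^{-K}$.*

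*Proof.* Let $\varphi(t):=\mu\max\{-K,\min\{t,K\}\}$ and $Z\sim\mathcal N(0,1)$. Then

$$\mathbb E_P\varphi\ge\mu^2-\mu\,\mathbb E(Z-3K/4)_+-2\mu K\epsilon_K,\qquad\mathbb E_{P'}e^{\varphi}\le e^{\mu^2/2}+\Pr[Z<-K]+\epsilon_Ke^{K^2/4}.$$

All error terms are $O(e^{-K^2/5})$. The claim follows from the Donsker–Varadhan inequality $\mathrm{KL}(P\|P')\ge\mathbb E_P\varphi-\ln\mathbb E_{P'}e^\varphi$. $\square$

**The instance.** Set

$$\Lambda:=K^2(\delta+\Delta),\qquad B:=2\Lambda,\qquad R:=7\Lambda/\eta,\qquad S:=6RK^4.$$

The hypothesis on $\lambda$ ensures $\lambda\ge2SK$. Write $\mathbb R^4=\mathbb R^2\times\mathbb R^2$, and let $l_t\in\mathbb R^2$ be a unit vector orthogonal to $m_t$. Define

$$\Gamma_t:=\big(Rt-S/\eta,\ -Rt^2/2\big),\qquad\mathcal X:=\operatorname{conv}\big\{(Be_1\pm Rl_t,\ \Gamma_t):1\le t\le K-1\big\}.$$

Take $s^\circ=(\lambda+\omega B)e_1$, $\tilde x_0=Be_1$ and $\tilde u_0=(0,0,0,S)$. These objects satisfy the size bounds in the theorem.

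Drive (4) and (6) by the same noise. Let $\mathcal E$ be the event that every noise coordinate, every $r_t$ and every $y_t$ lies within $K$ standard deviations of its mean. There are at most $10K$ such Gaussian variables, so $\Pr[\mathcal E]\ge1-\epsilon_K$. By Proposition 3, all of them have absolute value at most $\Lambda$ on $\mathcal E$.

We prove by induction that, on $\mathcal E$,

$$x_t=(B+r_t)e_1\quad(t\le K),\qquad u_t=\big(y_tm_t,\ S(t,1)+E_t\big)\quad(t\le K-1),\tag{16}$$

where $(x_0,u_0):=\tilde z_0$ and

$$E_t:=\sum_{j=1}^t\Big[\zeta^{(3:4)}_{j-1}-\eta\xi^{(3:4)}_{j-1}-\eta R\,(j,-j^2/2)\Big],\qquad\|E_t\|\le2RK^3.$$

The case $t=0$ holds by construction. Assume (16) at time $t-1$.

**The primal step.** The map $\operatorname{prox}_{\eta g}$ is soft-thresholding at level $\eta\lambda$. By (6), the first coordinate of its argument is $\eta\lambda+B+r_t$, which exceeds $\eta\lambda$. Each other coordinate equals $q\xi^{(i)}_{t-1}-\eta\tilde u^{(i)}_{t-1}$ and has absolute value at most

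$$\Lambda+\eta(SK+2RK^3+\Lambda)\le\eta\lambda.$$

Hence $x_t=(B+r_t)e_1$.

**The dual step.** Let $t\le K-1$ and $w:=\tilde u_{t-1}+\eta(2x_t-\tilde x_{t-1})$. Its first block is $\eta Be_1+w^\circ$, where

$$w^\circ=y_{t-1}m_{t-1}+\eta(2r_t-r_{t-1})e_1+\zeta^{(1:2)}_{t-1}-\eta\xi^{(1:2)}_{t-1}.$$

We have $\|w^\circ\|\le7\Lambda=\eta R$, and $\langle m_t,w^\circ\rangle=y_t$ by (6). Therefore

$$\pi:=\big(Be_1+\eta^{-1}\langle l_t,w^\circ\rangle l_t,\ \Gamma_t\big)\in\mathcal X,\qquad w-\eta\pi=\big(y_tm_t,\ S(t,1)+E_t\big).$$

To show that $\pi=\Pi_{\mathcal X}(w/\eta)$, it suffices to check that $\langle w-\eta\pi,x-\pi\rangle\le0$ at each point $x=(Be_1\pm Rl_j,\Gamma_j)$.

For $j=t$ the inner product is zero. For $j\ne t$, its first block contributes at most $\Lambda R$. For the second block, note that

$$\langle(t,1),\Gamma_j-\Gamma_t\rangle=-\frac R2(t-j)^2,\qquad\|\Gamma_j-\Gamma_t\|\le RK|t-j|.$$

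The second block therefore contributes at most

$$-R|t-j|\,(S/2-2RK^4)\le-R^2K^4\le-\Lambda R.$$

Thus $\pi$ is the projection, and (16) follows.

**The divergence.** On $\mathcal E$, we have $\tilde x_K^{(1)}=B+W$. After a common affine change of variable, the laws of $\tilde x_K^{(1)}$ under $\mathcal D'$ and $\mathcal D$ satisfy the hypothesis of Lemma 2, with $\mu^2$ equal to the ratio (7). The range of $\Delta/\delta$ ensures $\mu\le K/4$ and $e^{-K}=o(\mu^2)$. Lemma 2 and data processing prove the theorem. $\square$

### A.6 Proof of Theorem 3

Set $\theta:=\sqrt{\omega/(4\eta K)}$ and $m:=(\theta,\theta')$, where $\theta':=\sqrt{1-\theta^2}$. Let $l$ be a unit vector orthogonal to $m$. Put $\Lambda:=K^2(\delta+\Delta)$ and $S:=C_2\Lambda$, with $C_2$ a sufficiently large constant. The hypothesis on $\lambda$ ensures $\lambda\ge SK$.

**A linear system.** Starting from $r_0=y_0=0$, define

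$$r_t=qr_{t-1}+\eta\theta y_{t-1}+\eta\omega S+\eta v+\xi_t^{(1)},\qquad y_t=y_{t-1}+\eta S-\eta\theta(2r_t-r_{t-1}).\tag{17}$$

With $U_t:=y_t+\eta\theta r_t$ and $q':=q-\eta^2\theta^2\in(0,q)$, this reads

$$r_t=q'r_{t-1}+\eta\theta U_{t-1}+\eta\omega S+\eta v+\xi_t^{(1)},\qquad U_t=U_{t-1}+\eta S-\eta\theta r_t.$$

We bound the responses to $S$, to $v$ and to the noise separately for $t\le K$. We use $1-q'\ge\eta\omega$ and $\eta\theta^2K/\omega=1/4$.

*Response to $S$, denoted by bars.* If $0\le\bar U_j\le\eta Sj$ for all $j<t$, then

$$\eta\omega S\le\bar r_t\le S+\eta\theta SK/\omega.$$

For large $K$ this gives $\theta\bar r_t\le S/3$, so $0\le\bar U_t\le\eta St$. By induction these bounds hold for all $t\ge1$. Consequently, $\bar y_t-\bar y_{t-1}\ge\eta S/3$ and $\bar y_t\le\eta SK$.

*Response to $v=1$.* If $-\eta\theta j/\omega\le U_j\le0$ for all $j<t$, then $1+\theta U_j\in[3/4,1]$ for these $j$. Hence $3\eta/4\le r_t\le1/\omega$, and the bound on $U_t$ follows. By induction, $c\sqrt K\le|y_{K-1}|\le C\sqrt K$, and all variables are at most $C\sqrt K$ in absolute value.

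*Response to the noise with $\delta=1$.* Let $r^*$ and $U^*$ be the largest $L^2$ norms. The recursion gives $r^*\le\theta U^*/\omega+1/(\eta\omega)$. Summing it gives

$$(1-q')\sum_{j\le t}r_j=-q'r_t+\eta\theta\sum_{j\le t}U_{j-1}+\sum_{j\le t}\xi_j^{(1)}.$$

Since $U_t=-\eta\theta\sum_{j\le t}r_j$, it follows that

$$U^*\le\theta r^*/\omega+U^*/4+\theta\sqrt K/\omega.$$

Thus $U^*+r^*\le C$ for large $K$.

**The instance.** Let $y^\circ:=(\bar y_{K-2}+\bar y_{K-1})/2$ and $R:=2S/\theta$. Define

$$s^\circ:=(\lambda+\omega S,\ \lambda-\theta'y^\circ),\qquad\mathcal X:=\{x:S\le\langle m,x\rangle\le S+2R,\ |\langle l,x\rangle|\le R\}.$$

As in Appendix A.5, there is an event of probability at least $1-\epsilon_K$ on which all noise coordinates, all $r_t-\bar r_t$ and all $y_t-\bar y_t$ are at most $\Lambda$ in absolute value. On this event, we claim that $x_t=(r_t,0)$ and $u_t=-y_tm$ for $t\le K-1$.

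Assume this at time $t-1$. The argument of the soft-thresholding at step $t$ is

$$\Big(\eta\lambda+r_t,\ \ \eta\lambda+\eta\theta'(y_{t-1}-y^\circ)+\xi_t^{(2)}\Big).\tag{18}$$

We have $r_t\ge\eta\omega S-\Lambda>0$. For $t\le K-1$, we also have

$$-\eta SK-\Lambda\le y_{t-1}-y^\circ\le-\eta S/6+\Lambda.$$

For large $C_2$, the second coordinate of (18) therefore lies in $[-\eta\lambda,\eta\lambda]$, and $x_t=(r_t,0)$.

Next, (17) gives $\langle m,w_t\rangle=\eta S-y_t$, with $y_t\ge\eta S/3-\Lambda>0$. Moreover, $|\langle l,w_t\rangle|/\eta\le S/\theta+3\Lambda\le R$. The projection of $w_t/\eta$ is thus $Sm+\eta^{-1}\langle l,w_t\rangle l$, and $u_t=-y_tm$. This proves the claim.

**The last step.** At $t=K$, we have $y_{K-1}-y^\circ\ge\eta S/6-\Lambda$, so the second coordinate of (18) exceeds $\eta\lambda$. Hence, on the same event,

$$x_K^{(2)}=\eta\theta'(y_{K-1}-y^\circ)+\xi_K^{(2)}.$$

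The right side is Gaussian. Its standard deviation is independent of $v$ and lies between $\delta$ and $C\delta$. Its means under $v=\Delta$ and $v=0$ differ by an amount between $c\sqrt K\Delta$ and $C\sqrt K\Delta$. The standardized separation therefore satisfies

$$cK\Delta^2/\delta^2\le\mu^2\le CK\Delta^2/\delta^2.$$

The range of $\Delta/\delta$ ensures $\mu\le K/4$ and $e^{-K}=o(\mu^2)$. Lemma 2 and data processing complete the proof. $\square$
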